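\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vex}[1]{#1_{\mathrm{vex}}}
\newcommand{\rig}[1]{#1_{\mathrm{rig}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\allowdisplaybreaks

\begin{document}
\title[Closed-form convex envelopes]{A classification of closed-form convex envelopes for open families of functions over polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Explicit convex envelopes over general polytopes are known for a few families, such as edge-concave and ray-concave functions. We determine all closed-form envelopes that are valid for an open family of functions over a polytope, in any dimension. They are obtained by subdividing the polytope into joins of its faces and interpolating the function between those faces. We prove this for two notions of closed form: finitely many evaluations of a smooth function and its derivatives, and an expression by radicals in the coefficients of a polynomial of degree at most $d$, where $d\geq 7$. The bound $7$ is sharp. The same formulas are the only way for the envelope to be additive on a cone of differentiable functions whose span contains the quadratics. For a single generic polynomial of degree at least $7$, we show that the envelope is expressible by radicals only where it is such an interpolation, with finitely many extra points allowed. We also characterize the continuously differentiable functions for which each formula is valid, and derive a family of non-polyhedral envelopes over boxes of any dimension.
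\end{abstract}
\maketitle

\section{Introduction}

Global optimization methods bound a non-convex function from below by a convex one, and the best such bound is the convex envelope. Since a solver needs these bounds at many points and over many regions, a long line of research has looked for envelopes that can be written down explicitly.

\begin{definition}\label{def:envelope}
Let $P$ be a polytope. A \emph{decomposition} of $x\in P$ is an expression $x=\sum_i\lambda_ix_i$ with finitely many distinct points $x_i\in P$ and positive weights of sum one. The \emph{convex envelope} of a continuous $f:P\to\R$ is
\[
\vex{f}(x)=\min\Big\{\sum_i\lambda_if(x_i)\,:\,x=\sum_i\lambda_ix_i\text{ is a decomposition}\Big\}.
\]
A decomposition attaining the minimum is \emph{optimal}.
\end{definition}

Two kinds of formula are available over arbitrary polytopes. For an edge-concave function, one interpolates $f$ over a triangulation \cite{tardella,meyer}. For a ray-concave function that is convex on the facets, Barrera, Moreno and Mu\~noz \cite{bmm} interpolate $f$ along the rays from the origin. It is natural to ask which other formulas remain to be found, and whether the optimization problems that appear in the other general constructions can be avoided. We answer both questions for open families of functions, using the following notion.

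\begin{definition}\label{def:join}
Faces $F_1,\dots,F_k$ of $P$ are \emph{independent} if their convex hull has dimension $\sum_i(\dim F_i+1)-1$. This convex hull is then called their \emph{join}.
\end{definition}

A point of a join is a convex combination of one point from each face in an essentially unique way. Interpolating $f$ accordingly gives a \emph{join formula}. A simplex is a join of vertices, and the rays from a vertex to a facet not containing it sweep out a join of two faces.

Our main result (Theorem~\ref{thm:main}) states that join formulas are the only closed forms valid for an open family. We prove it for open sets of smooth functions, where a formula may be any procedure that evaluates $f$ and its derivatives at finitely many points. We also prove it for open sets of polynomials of degree at most $d$, with $d\geq7$, where a formula may be any expression by radicals in the coefficients.

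Join formulas also describe additivity: on a cone of differentiable functions whose span contains the quadratics, the envelope of a sum is always the sum of the envelopes exactly when one subdivision into joins serves the whole cone (Theorem~\ref{thm:additive}). Theorem~\ref{thm:single} treats a single generic polynomial of degree at least $7$, as a function of $x$. For open families of smooth functions, Theorem~\ref{thm:parameters} finds the least number of variables in a minimization formula for the envelope. Theorem~\ref{thm:walls} decides when a given subdivision yields the envelope of a $C^1$ function.

\begin{example}\label{ex:intro}
The following functions are convex in $u$ and linear in $y$. The envelope of $u^2-3uy$ over $[0,1]^2$ is
\[
\frac{u^2}{y}-3u\quad\text{if }u\leq y,\qquad\qquad \frac{(u-y)^2}{1-y}-2y\quad\text{if }u\geq y,
\]
extended by continuity. Each piece comes from the join of a vertex and an edge. In contrast, the envelope of $(1-y)u^2/2+yu^6/6$ over $[-1,1]\times[0,1]$ interpolates between two parallel edges, which are not independent. Along $y=1/2$ it cannot be expressed by radicals. We justify both claims in Section~\ref{sec:examples}.
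\end{example}

The openness and genericity assumptions are essential. Functions of low degree, or of a special form such as a product, can have closed-form envelopes for algebraic reasons, and we do not classify those. Our results concern the formulas that survive a perturbation of the function, as a formula derived from strict convexity and concavity conditions does.

\section{Literature review}

The polyhedral case is the best understood. It includes the McCormick envelopes \cite{mccormick}, multilinear functions \cite{rikun}, and edge-concave functions \cite{tardella,meyer}. For submodular functions that are concave in each variable, the relevant triangulation of a box is that of the Lov\'asz extension \cite{lovasz,trx}. Additivity of vertex polyhedral envelopes is studied in \cite{tardella,meyer}, where it is related to the existence of a common triangulation. In \cite{tawarmalani}, common optimal decompositions, called inclusion certificates, are used to convexify several functions simultaneously. The first step in our proof of Theorem~\ref{thm:additive} is this idea.

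Interpolation over a single join is the convex hull of an orthogonal disjunction \cite{trc}. In \cite{trx} it is combined with polyhedral subdivisions to obtain non-polyhedral envelopes of disjunctive functions; see also \cite{wht}. The ray formula of \cite{bmm} applies to arbitrary polytopes, and a recursive ray construction for S-shaped functions of a linear form over a box is given in \cite{carrasco}. Thus the idea of interpolating over joins is known. Our contribution is the converse, together with the exact range of validity of each formula.

Other constructions reduce the evaluation of the envelope to a smaller optimization problem. This is done in \cite{ts} for functions that are concave in one variable and convex in the others, in \cite{jach} for $(n-1)$-convex functions, in \cite{ks} for envelopes generated by finitely many convex sets, and in \cite{ls} for bivariate functions over polygons. For particular functions the reduced problem can be solved explicitly \cite{ks,locatelli,goss}. For odd monomials, one root of a polynomial has to be computed in advance \cite{liberti}, which is the role of the extra points in Theorem~\ref{thm:single}. We are not aware of an earlier classification of closed-form envelopes in arbitrary dimension.

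Two of our tools come from other areas. Adversary arguments are standard in information-based complexity \cite{traub}. Galois theory was used to exclude exact solutions of geometric optimization problems in \cite{bajaj}, and the study of monodromy through an irreducible incidence variety follows \cite{harris}.

\section{Closed-form convex envelopes over polytopes}

Throughout, $P\subset\R^n$ is a polytope with non-empty interior. Faces are non-empty, and $P$ is one of them. We write $\cP_d$ for the polynomials of degree at most $d$, and give $C^\infty(P)$ the topology of uniform convergence of all derivatives.

It is convenient to homogenize. Let $\hat x=(1,x)$, and let $\omega(z)$ be the first coordinate of $z\in\R^{n+1}$. Affine functions of $x$ are identified with linear forms in $\hat x$. The \emph{perspective} of $f$ is $\hat f(\lambda\hat x)=\lambda f(x)$. A decomposition of $x$ then reads $\hat x=\sum_iz_i$ with $z_i=\lambda_i\hat x_i$, and its value is $\sum_i\hat f(z_i)$. We also regard it as a probability measure on $P$.

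\begin{definition}
The \emph{carrier} of a point is the face that contains it in its relative interior. For a list of faces $F_1,\dots,F_k$, possibly with repetitions, put
\[
L_i=\spn\{\hat y:y\in F_i\},\qquad N=\Big\{c\in L_1\times\dots\times L_k:\sum_ic_i=0\Big\}.
\]
The \emph{defect} of a decomposition is $\dim N$, computed for the carriers of its points. A decomposition is \emph{rigid} if its defect is zero, and \emph{simplicial} if its points are affinely independent.
\end{definition}

A family $\cF$ of faces is independent exactly when $N=0$. Each point $x$ of its join $J(\cF)$ then has a unique expression $\hat x=\sum_iz_i$ with $z_i\in L_i$, and $z_i$ is linear in $\hat x$. The non-zero $z_i$ form a rigid decomposition, the \emph{$\cF$-decomposition} of $x$, and all rigid decompositions arise in this way. We define
\begin{equation}\label{eq:rig}
f_\cF(x)=\sum_i\hat f(z_i),\qquad \rig{f}(x)=\min\{f_\cF(x):\cF\text{ independent},\ x\in J(\cF)\}.
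\end{equation}
This is a finite minimum, and $\vex{f}\leq\rig{f}\leq f$. If the points of a finite set $A\subset P$ are also admitted as members of $\cF$, we denote the minimum by $f_{\mathrm{rig},A}$.

\begin{definition}
An independent family is \emph{full} if its join has dimension $n$. A \emph{join subdivision} is a set $\cS$ of full families whose joins cover $P$, such that any two of them give the same decomposition at every common point. We write $f_\cS$ for the function equal to $f_\cF$ on $J(\cF)$, for each $\cF\in\cS$.
\end{definition}

There are finitely many join subdivisions. If the $\cF$-decomposition of $x$ has carriers $\mathcal G$, then $J(\mathcal G)$ is the face of $J(\cF)$ containing $x$ in its relative interior. Hence the joins of $\cS$ meet in common faces and form a polyhedral subdivision of $P$.

We now say what we mean by a closed form. A function on an open subset of $\R^m$ is \emph{expressible by radicals} if it is a branch of an algebraic function that lies in a radical tower over $\C(t_1,\dots,t_m)$. It is \emph{piecewise} expressible by radicals if this holds on each of a family of open sets with dense union.

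\begin{definition}\label{def:closed}
Let $x\in P$.
\begin{enumerate}
\item An open set $\cU\subset C^\infty(P)$ \emph{has a closed form at $x$} if some deterministic procedure returns $\vex{f}(x)$, for every $f\in\cU$, after finitely many queries. A query names a point of $P$, which may depend on earlier answers, and reveals the value and all derivatives of $f$ there. Computation between queries is unrestricted.
\item An open set $\cU\subset\cP_d$ \emph{has a closed form at $x$} if $f\mapsto\vex{f}(x)$ is piecewise expressible by radicals on $\cU$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Let $\cU$ be an open subset of $C^\infty(P)$, or of $\cP_d$ with $d\geq7$.
\begin{enumerate}
\item[(a)] $\cU$ has a closed form at $x$ if and only if $\vex{f}(x)=\rig{f}(x)$ for all $f\in\cU$.
\item[(b)] $\cU$ has a closed form at every point of $P$ if and only if each $f\in\cU$ satisfies $\vex{f}=f_\cS$ for some join subdivision $\cS$.
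\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:additive}
Let $\mathcal C$ be a convex cone of continuous functions on $P$ that are differentiable on the relative interior of each face, and suppose that $\cP_2\subset\mathcal C-\mathcal C$. Then $\vex{(f+g)}=\vex{f}+\vex{g}$ for all $f,g\in\mathcal C$ if and only if there is a join subdivision $\cS$ such that $\vex{f}=f_\cS$ for all $f\in\mathcal C$.
\end{theorem}

Let $\Bbbk$ be the field generated by the coordinates of the vertices of $P$. A member of $\cP_d$ is \emph{generic} if its coefficients are algebraically independent over $\Bbbk$. Almost every member is generic.

\begin{theorem}\label{thm:single}
Let $d\geq7$ and let $f\in\cP_d$ be generic. There is a finite set $A\subset P$ such that, for every open $W\subset\inte P$, the function $\vex{f}$ is piecewise expressible by radicals on $W$ if and only if $\vex{f}=f_{\mathrm{rig},A}$ on $W$. In that case it is piecewise rational on $W$.
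\end{theorem}

\begin{remark}
Envelopes of polynomials are semialgebraic, and an algebraic function that can be written with radicals, exponentials, logarithms and integrals has solvable monodromy \cite{khovanskii}. Allowing these operations therefore produces no further formulas in Theorems~\ref{thm:main} and~\ref{thm:single}.
\end{remark}

The proofs rest on one observation. The points of a non-rigid decomposition can slide along their carriers, so their optimal position is the solution of an equation involving $f$. We first record this equation. We then show that it cannot be solved in either sense of Definition~\ref{def:closed}, and finally we assemble the rigid decompositions into a subdivision.

\subsection{Optimal decompositions}

We use the following standard facts \cite[\S\S10, 17, 23]{rockafellar}. For continuous $f$, the envelope is continuous on $P$. The minimum in Definition~\ref{def:envelope} is unchanged if we allow all probability measures with barycenter $x$. These measures are supported on the carrier $E$ of $x$, and there is an affine function $\ell\leq f$ on $E$ such that a measure is optimal exactly when $f=\ell$ on its support. By Carath\'eodory's theorem, the support of an optimal measure contains the points of a simplicial optimal decomposition.

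Suppose that $f$ is differentiable on the relative interior of each face, and let $x_1,\dots,x_k$ have carriers $F_1,\dots,F_k$. The tangent plane of $f|_{F_i}$ at $x_i$ is a linear form $\tau_{x_i}f$ on $L_i$. It is also the differential of $\hat f|_{L_i}$ at any positive multiple of $\hat x_i$. We call the points \emph{critical} for $f$ if
\begin{equation}\label{eq:critical}
\sum_i\tau_{x_i}f(c_i)=0\qquad\text{for all }c\in N.
\end{equation}

\begin{lemma}\label{lem:critical}
Every finite subset of the support of an optimal measure is critical.
\end{lemma}
\begin{proof}
The function $f-\ell$ attains its minimum $0$ over $F_i$ at the relative interior point $x_i$. Thus $\tau_{x_i}f=\ell$ on $L_i$, and $\sum_i\ell(c_i)=0$.
\end{proof}

The next lemma isolates the motion of one point.

\begin{lemma}\label{lem:slide}
Let $z_1,\dots,z_k$ be a simplicial decomposition that is not rigid. Choose $c\in N\setminus\{0\}$ such that $S=\{i:c_i\notin\R z_i\}$ is as small as possible, and put $L_i'=\spn\{z_i,c_i\}$. Then $S\neq\emptyset$. If $1\in S$, the subspaces $\R z_1,L_2',\dots,L_k'$ are independent, and there is an affine function $h$ such that
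\begin{equation}\label{eq:slide}
\sum_i\widehat{hq}(z_i+tc_i)=q(x_1(t))
\end{equation}
for every polynomial $q$. Here $\hat x_1(t)$ is proportional to $z_1+tc_1$. In particular, the points of the decomposition fail to be critical for some quadratic.
\end{lemma}
\begin{proof}
The set $S$ is non-empty because the $z_i$ are linearly independent. A relation among $\R z_1,L_2',\dots,L_k'$ would be an element of $N$ with a smaller set $S$. So there is a linear form $h$ with $h(z_1)=1$ that vanishes on $L_2',\dots,L_k'$, and hence at $c_1$. Now \eqref{eq:slide} follows from $\widehat{hq}(\lambda\hat y)=h(\lambda\hat y)q(y)$. The point $x_1(t)$ moves on a line with non-zero velocity, so for a suitable affine $q$ the derivative of \eqref{eq:slide} at $t=0$ is not zero.
\end{proof}

\subsection{Formulas for smooth functions}

\begin{lemma}\label{lem:queries}
If an open set $\cU\subset C^\infty(P)$ has a closed form at $x$, then $\vex{f}(x)=\rig{f}(x)$ on $\cU$.
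\end{lemma}
\begin{proof}
Both sides are continuous in $f$. If the claim fails, then $\vex{f}(x)<\rig{f}(x)$ on an open ball $B\subset\cU$ for a complete metric of $C^\infty(P)$. Let $f_0$ be its center and $2r$ its radius. Call a finite set $Q\subset P$ \emph{free} for $f$ if no subset of $Q$ with $N\neq0$ is critical for $f$. This depends only on the first-order data of $f$ on $Q$.

We run the procedure, assuming that it never repeats a query, and modify the function as we go. Suppose that $\{q_1,\dots,q_{m-1}\}$ is free for $f_{m-1}$ and that the next query is $q_m$. We answer it with $f_m=f_{m-1}+\chi a$. Here $a$ is affine, and $\chi$ is a smooth function equal to $1$ near $q_m$ and to $0$ near the earlier points.

Consider a subset containing $q_m$ for which $N\neq0$. If the $q_m$-component of every $c\in N$ is zero, the subset is not critical, by induction. Otherwise \eqref{eq:critical} confines $a$ to a proper affine subspace. Avoiding finitely many such subspaces, we make $\{q_1,\dots,q_m\}$ free for $f_m$, with $f_m$ within distance $2^{-m}r$ of $f_{m-1}$.

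Let $f\in B$ be the last function of this sequence, or its limit. The answers given are those of $f$, so the procedure stops, and its set $Q$ of queries is free for $f$. An optimal decomposition of $x$ for $f$ is not rigid, and it is critical by Lemma~\ref{lem:critical}. Hence one of its points lies outside $Q$. Subtracting a small bump function at that point decreases $\vex{f}(x)$ and changes none of the answers, a contradiction.
\end{proof}

When there is no closed form, the defect measures how far we are from one. An \emph{$r$-parameter formula} for $\cU$ at $x$ is an identity
\[
\vex{f}(x)=\min_{t\in\Theta}\Psi\big(t,\,j f(p_1(t)),\dots,j f(p_m(t))\big),\qquad f\in\cU,
\]
where $\Theta$ is a semialgebraic set of dimension at most $r$, the maps $p_i:\Theta\to P$ are semialgebraic, $jf(p)$ lists the value and all derivatives of $f$ at $p$, and $\Psi$ is arbitrary.

\begin{theorem}\label{thm:parameters}
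An open set $\cU\subset C^\infty(P)$ has an $r$-parameter formula at $x$ if and only if every $f\in\cU$ has an optimal decomposition of $x$ with defect at most $r$.
\end{theorem}
\begin{proof}
For a list of faces, the tuples $z$ with $z_i$ in the cone over $F_i$ and $\sum_iz_i=\hat x$ form a polytope of dimension at most $\dim N$. For sufficiency, minimize $\sum_i\hat f(z_i)$ over the disjoint union of these polytopes, taken over the lists of at most $n+1$ faces with $\dim N\leq r$.

For necessity, let $z$ be a simplicial optimal decomposition for $f_0\in\cU$, with points $x_i$, and let $\ell$ and $E$ be as above. After adding a small multiple of $\prod_i\|y-x_i\|^2$, we may assume that the $x_i$ are the only zeros of $f_0-\ell$ on $E$. For small $c\in N$, let $x_i'$ be the points of $z+c$, and put
\[
\psi(y)=y+\sum_i\chi_i(y)(x_i-x_i'),\qquad f=\ell+(f_0-\ell)\circ\psi.
\]
Here $\chi_i$ is a fixed smooth function with small support that equals $1$ near $x_i$. Since $x_i-x_i'$ is parallel to $F_i$, the diffeomorphism $\psi$ preserves every face of $P$. Thus $f\in\cU$, and $z+c$ is its unique optimal decomposition of $x$.

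Let $t$ attain the minimum in the formula for $f$. Every $x_i'$ is one of the points $p_j(t)$. Otherwise, a small bump at $x_i'$ would increase $\vex{f}(x)$ without increasing the right-hand side. The tuples $(x_1',\dots,x_k')$ determine $c$, so they form a set of dimension $\dim N$. This set is covered by finitely many semialgebraic images of $\Theta$, and therefore $\dim N\leq r$.
\end{proof}

\subsection{Formulas by radicals}

Fix $d\geq7$ and a list $F_1,\dots,F_k$ of carriers of a simplicial decomposition. In this section we complexify $L_i$, $N$ and $\cP_d$, and regard $\hat f$ as a rational function. A \emph{configuration} is a linearly independent tuple $z\in\prod_iL_i$ with all $\omega(z_i)\neq0$. We write
\[
\Phi_f(z)=\sum_i\hat f(z_i).
\]
Condition \eqref{eq:critical} says that $d\Phi_f(z)$ vanishes on $N$. In that case we call $z$ critical, and we call $(f,\sum_iz_i,\Phi_f(z))$ a \emph{critical triple}. A critical configuration is \emph{non-degenerate} if the Hessian of $\Phi_f$ on $N$ is.

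For a fixed configuration, the forms $\tau_{x_i}f$ can be prescribed arbitrarily. Indeed, take $f=\sum_ih_i^2a_i$ with $a_i,h_i$ affine and $h_i(x_j)=\delta_{ij}$. Hence the critical pairs $(f,z)$ form a vector bundle of rank $\dim\cP_d-\dim N$ over the set of configurations. It follows that:
\begin{enumerate}
\item[(I1)] the Zariski closure of the set of critical triples is irreducible, is defined over $\Bbbk$, and has dimension at most $\dim\cP_d+\dim\sum_iL_i$;
\item[(I2)] for the critical triples $(f,w,v)$ with $w$ fixed, the closure, if non-empty, is irreducible of dimension at most $\dim\cP_d$.
\end{enumerate}
Irreducibility allows us to test solvability anywhere on these varieties, even at complex polynomials far from the ones of interest. Recall that an algebraic function is expressible by radicals exactly when its monodromy group, which is its Galois group, is solvable. We begin with two computations in one variable.

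\begin{lemma}\label{lem:univariate}
\begin{enumerate}
\item[(a)] Let $p_1=T^6/6-T^2/2$, $p_2=T^6/6-T$ and $p_{-2}=T^3/3-T$. Let $\rho(s)$ be a non-constant M\"obius function or $s^{-3}$. For $m\in\{1,2,-2\}$, the critical points of $p_m(T)+\rho(s)T^m$ form an irreducible curve, they are non-degenerate for generic $s$, and the critical value is not expressible by radicals in $s$.
\item[(b)] Put $\nu=(2\sigma^3+3)/(3\sigma)$ and $s=3\sigma^4-3\nu^2$. The graph of $t^6+6t^3+st^2$ has a common tangent line at the two roots of $t^2-\sigma t+\nu$. The height of this line at $t=0$ is not expressible by radicals in $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The critical equations are, respectively,
\[
T^5-T+\rho=0,\qquad T^5+2\rho T-1=0,\qquad T^5-T^3-2\rho=0.
\]
Each defines $\rho$ as a rational function of $T$ of degree five. Its non-zero finite critical points satisfy $T^4=1/5$, $T^5=-1/4$ and $T^2=3/5$, respectively. They are simple and have distinct non-zero values. The monodromy group is thus transitive of prime degree and contains a transposition, so it is $S_5$. It remains $S_5$ over $\C(s)$, because $S_5$ has no quotient of order three. The critical value $v$ satisfies $dv/d\rho=T^m$. If $v$ were expressible by radicals, so would be its derivative, and then $T$.

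(b) By expanding, one checks that
\begin{equation}\label{eq:bitangent}
t^6+6t^3+st^2-(t^2-\sigma t+\nu)^2(t^2+2\sigma t+3\sigma^2-2\nu)
\end{equation}
is affine in $t$. We have $s=(5\sigma^6-12\sigma^3-9)/(3\sigma^2)$. Away from its poles, this function has six simple critical points, given by $\sigma^3=(3\pm9i)/10$. Their values are the six distinct solutions of $s^3=-\frac{2187}{20}(1\mp2i)$. The monodromy group of $\sigma$ is transitive and generated by transpositions, so it is $S_6$. The derivative of the height with respect to $s$ is the height at $0$ of the secant of $t^2$ through the two roots, which is $-\nu$. Since $3\sigma^4=s+3\nu^2$, the height is not expressible by radicals.
\end{proof}

To transfer these computations to $P$, we confine each $z_i$ to a small subspace by means of a penalty term.

\begin{definition}
A \emph{model} consists of subspaces $L_i'\subset L_i$ defined over $\R$, polynomials $g_s\in\cP_7$ and vectors $w_s$ depending polynomially on $s\in\C$, and an irreducible algebraic curve $\Gamma$ of pairs $(s,z)$ with $z_i\in L_i'$, $\omega(z_i)\neq0$ and $\sum_iz_i=w_s$. With $N'=N\cap\prod_iL_i'$, we require the following.
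\begin{enumerate}
\item[(M1)] Along $\Gamma$, the parameter $s$ is not constant, $d\Phi_{g_s}(z)$ vanishes on $N'$, and $\Phi_{g_s}(z)$ is not expressible by radicals in $s$.
\item[(M2)] At some point of $\Gamma$, the Hessian of $\Phi_{g_s}$ on $N'$ is non-degenerate, we have $L_j\cap L_1'=L_j'$ whenever $z_j\in L_1'$, and the subspaces $K_1,\dots,K_k$ are independent. Here $K_j=\C z_j$ if $z_j\in L_1'$, and $K_j=L_j'$ otherwise.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:penalty}
Suppose that a model is given, and consider either of the following settings.
\begin{enumerate}
\item[(a)] $w_s=w$ is constant, and $X=\cP_d\times\{w\}$.
\item[(b)] $g_s$ is constant, $\sum_iL_i=\C^{n+1}$, and $X=\{f\}\times\C^{n+1}$, with $f$ in a certain non-empty Euclidean open subset of $\cP_d$ that depends on the model.
\end{enumerate}
If a non-zero polynomial $M(\xi,v)$ on $X\times\C$ vanishes at all critical triples over $X$, then its Galois group over $\C(X)$ is not solvable.
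\end{lemma}
\begin{proof}
We first construct the penalty. Let $z$ be as in (M2). Let $h_i$ be a linear form with $h_i(z_i)=1$ that vanishes on $K_j$ for $j\neq i$. Let $Q_i$ be a sum of squares of real linear forms that cut out $L_i'$. If $z_i\notin L_1'$, let $e_i$ be a linear form that vanishes on $L_1'$ but not at $z_i$. Define polynomials of degree at most seven by
\[
\phi_i=h_i^3Q_1\quad\text{if }z_i\in L_1',\qquad\qquad \phi_i=h_i^3e_i^2Q_i\quad\text{otherwise}.
\]
Each $\hat\phi_i$ vanishes to second order on every $L_j'$. If $z_j\in L_1'$, then $L_j'\subset L_1'$, and this is due to $Q_1$ or $e_i^2$. Otherwise it is due to $h_i^3$ when $j\neq i$, and to $Q_i$ when $j=i$. The Hessian of $\hat\phi_i$ is zero at $z_j$ for $j\neq i$. At $z_i$, its restriction to $L_i$ is a non-zero multiple of a real positive semidefinite form with kernel $L_i'$.

Consequently there is a linear combination $\phi$ of the $\phi_i$ such that $\Phi_\phi$ vanishes to second order on $\prod_iL_i'$, and its Hessian $H(z)$ on $N$ is real and positive semidefinite with kernel $N'$. In particular $H(z)$ is non-degenerate on a complement $N''$ of $N'$ in $N$.

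Outside a finite subset of $\Gamma$, the tuple $z$ is a configuration, $H(z)$ is non-degenerate on $N''$, and the Hessian of $\Phi_{g_s}$ is non-degenerate on $N'$. Choose finitely many loops in the $s$-plane, with a common base point, that generate the monodromy of $\Gamma$ and avoid the exceptional values of $s$.

For the polynomial $g_s+\varepsilon^{-1}\phi$, we look for critical configurations $z+\varepsilon u$ with $z\in\prod_iL_i'$, $\sum_iz_i=w_s$ and $u\in N''$. The equations are holomorphic at $\varepsilon=0$ and read
\[
d\Phi_{g_s}(z)|_{N'}+O(\varepsilon)=0,\qquad \big(d\Phi_{g_s}(z)+H(z)u\big)|_{N''}+O(\varepsilon)=0.
\]
At $\varepsilon=0$, each point of $\Gamma$ above our loops gives one solution, with an invertible block triangular Jacobian. By the implicit function theorem and compactness, for small $\varepsilon\neq0$ we obtain non-degenerate critical configurations along the loops. They are permuted in the same way as the points of $\Gamma$, and their values differ from those of the model by $O(\varepsilon)$.

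Fix such an $\varepsilon$, small enough that distinct values at the base point remain distinct. By the implicit function theorem again, all this persists under small perturbations of the loops $s\mapsto(g_s+\varepsilon^{-1}\phi,w_s)$. In setting (b), we may therefore replace $g_s+\varepsilon^{-1}\phi$ by any $f$ in a neighborhood. In both settings, we may move the loops within $X$ to avoid the branch locus of $M$. The critical values are roots of $M$. A word in the loops that fixes all roots of $M$ thus fixes all values of the model. So the non-solvable group in (M1) is a quotient of a subgroup of the Galois group of $M$.
\end{proof}

\begin{lemma}\label{lem:radicals}
Let $d\geq7$ and $x\in P$. If $f\mapsto\vex{f}(x)$ is expressible by radicals on an open set of real polynomials in $\cP_d$, then $\vex{f}(x)=\rig{f}(x)$ on that set.
\end{lemma}
\begin{proof}
Otherwise we may shrink the set so that no optimal decomposition is rigid. There are finitely many lists of at most $n+1$ faces, and each carries a simplicial optimal decomposition for a semialgebraic set of $f$. So one list, with $N\neq0$, does so on an open set. There $(f,\hat x,\vex{f}(x))$ is a critical triple. By (I2), the critical triples with $w=\hat x$ lie on an irreducible hypersurface $M(f,v)=0$. One root of $M$ is expressible by radicals, so its Galois group is solvable.

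By Lemma~\ref{lem:penalty}, it suffices to build a model with $w_s=\hat x$. Let $z$ be a simplicial decomposition of $x$ with the given carriers.

\emph{Case 1: the faces are distinct.} Take $c$, $S$, $L_i'$ and $h$ from Lemma~\ref{lem:slide}, so that $N'=\C c$. Let $T$ be an affine function that is non-constant on the line of $x_1(t)$, with $T(x_1)=1$, and put $g_s=h\cdot(p_1(T)+sT)$. By \eqref{eq:slide} and Lemma~\ref{lem:univariate}(a), the critical points on the line $z+tc$ form a curve satisfying (M1).

We check (M2) at $t=0$. Non-degeneracy holds because $p_1''(1)\neq0$, and the $K_j$ are independent by Lemma~\ref{lem:slide}. Suppose that $z_j\in L_1'$ with $j\neq1$. Placing $z_j$ in position $1$ and $-z_j$ in position $j$ gives an element of $N$. Thus $S=\{1\}$ by minimality, and $L_j'=\C z_j$. Moreover $F_j$ is a proper face of $F_1$, so $z_1\notin L_j$. Hence $L_j\cap L_1'=\C z_j$, as required.

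\emph{Case 2: $F_1=F_2$.} Put $L_1'=L_2'=\spn\{z_1,z_2\}$ and $L_j'=\C z_j$ for $j\geq3$. Let $t$ be a linear form that vanishes at $z_1+z_2,z_3,\dots,z_k$ but not at $z_1$, and put $g_s=t^6+6t^3+st^2$. Along $N'$, the first two points move on their line, to positions $t_1$ and $t_2$, and the others are fixed. The function $\Phi_{g_s}$ is $\omega(z_1+z_2)$ times the height at $0$ of the secant through $t_1$ and $t_2$. It is critical when the secant is tangent at both points, so Lemma~\ref{lem:univariate}(b) gives (M1).

At $\sigma=1$, the quadratic factors in \eqref{eq:bitangent} are $t^2-t+5/3$ and $t^2+2t-1/3$. Their four roots are distinct and non-zero. Thus both weights are non-zero, and $g_s''(t_1)g_s''(t_2)\neq0$. The Hessian on $N'$ is a sum of two rank-one forms with different kernels, so it is non-degenerate. The rest of (M2) is immediate.
\end{proof}

For a fixed polynomial, the monodromy has to come from moving $x$.

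\begin{proof}[Proof of Theorem~\ref{thm:single}]
For the carriers of a simplicial decomposition, let $D$ be the set of indices $i$ such that $c_i\neq0$ for some $c\in N$, and let $L_D=\sum_{i\in D}L_i$. The subspaces $L_D$ and $L_i$, $i\notin D$, are independent, and $\dim L_D\geq|D|$. Call the list \emph{frozen} if $\dim L_D=|D|$.

For a frozen list, consider the complex pairs $(f,(x_i)_{i\in D})$ in which the points $x_i$, taken in the affine hulls of the $F_i$, are affinely independent and satisfy \eqref{eq:critical}. They form a variety over $\Bbbk$ of dimension
\[
\dim\cP_d+\sum_{i\in D}(\dim L_i-1)-\dim N=\dim\cP_d+\dim L_D-|D|=\dim\cP_d.
\]
Its fiber over the generic polynomial $f$ is finite. Let $A$ consist of the points of $P$ that occur in these fibers. If $x$ has a simplicial optimal decomposition with a frozen list, then $\vex{f}(x)=f_{\mathrm{rig},A}(x)$, as we see by replacing $F_i$ with $x_i$ for $i\in D$.

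The function $f_{\mathrm{rig},A}$ is piecewise rational, which proves one implication. It is also lower semicontinuous. So if the other implication fails, there is an open set on which $\vex{f}<f_{\mathrm{rig},A}$ and $\vex{f}$ is expressible by radicals. After shrinking it, one list that is not frozen carries a simplicial optimal decomposition at each of its points. In particular $\sum_iL_i=\C^{n+1}$.

Since $f$ is generic, the variety in (I1) dominates $\cP_d\times\C^{n+1}$. It is therefore an irreducible hypersurface $M=0$ defined over $\Bbbk$. The polynomial $M(f,w,v)$ is irreducible over $\Bbbk(f)$, so its factors over $\C$ are conjugate under automorphisms of $\C$. One factor has the perspective of $\vex{f}$ as a root. Hence $M(f,w,v)$ has a solvable Galois group over $\C(w)$. Every generic complex polynomial is the image of $f$ under an automorphism of $\C$ over $\Bbbk$, so the same conclusion holds on a dense subset of $\cP_d$. This contradicts Lemma~\ref{lem:penalty}(b), once we build a model in which $g_s=g$ is constant.

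Choose a real configuration $z$ with $z_i$ in the relative interior of the cone over $F_i$. By taking it in general position, we ensure that for each $i\in D$ with $\dim L_i\geq2$, some $c\in N$ has $c_i\notin\C z_i$. Let $Z=\spn\{z_1,\dots,z_k\}$. All vectors chosen below are real. In both cases we check (M2) at a general point of the critical curve, and we choose the constant $a\neq0$ so that $\omega(az_j+tc_j)\neq0$ there.

\emph{Case 1: the images of the $L_i$ modulo $Z$ are dependent.} Take a minimal non-empty set $S$ with vectors $c_i\in L_i\setminus Z$, $i\in S$, whose sum lies in $Z$. We may assume that $1,2\in S$. Subtracting multiples of the $z_i$, we obtain $c\in N$ with $c_j\in\C z_j$ for $j\notin S$. Put $L_i'=\spn\{z_i,c_i\}$.

By minimality, for each $i\in S$ the subspaces $\C z_i$ and $L_j'$, $j\neq i$, are independent. Thus $N'=\C c$, and there is a linear form $h_i$ with $h_i(z_i)=1$ that vanishes at $c_i$ and on the other $L_j'$. For $i=1,2$, choose $b_i\in z_i+\R c_i$ with $\omega(b_i)=0$ if $\omega(c_i)\neq0$, and put $b_i=z_i$ otherwise. There is then an affine function $T_i$ whose value at the point represented by $\mu b_i+tc_i$ is $(t/\mu)^{\eta_i}$, where $\eta_i=-1$ in the first case and $\eta_i=1$ in the second.

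Let $m=2\eta_1\eta_2$ and $g=h_1p_m(T_1)+h_2T_2^2$. The tuples
\[
(sb_1+tc_1,\ b_2+tc_2,\ az_3+tc_3,\ \dots,\ az_k+tc_k)
\]
have a sum $w_s$ that does not depend on $t$. With $T=(t/s)^{\eta_1}$, their value is
\[
\Phi_g=s\big(p_m(T)+s^{2\eta_2-1}T^m\big).
\]
Lemma~\ref{lem:univariate}(a) gives (M1) and non-degeneracy. No entry other than the first lies in $L_1'$. For $j\in S$ this is shown by $h_j$, and for $j\notin S$ it follows from $L_1'\cap Z=\C z_1$. The $K_j$ are independent when $s\neq0$, so (M2) holds.

\emph{Case 2: every component of every $c\in N$ lies in $Z$.} We have $\dim(Z\cap L_D)=|D|$, and the list is not frozen. So we may assume that $1\in D$ and that there is $e\in L_1\setminus Z$. By the choice of $z$, the space $L_1\cap Z$ is larger than $\C z_1$. It thus contains a non-zero vector $b\in\spn\{z_2,\dots,z_k\}$. Put $L_1'=\spn\{z_1,b,e\}$ and $L_j'=\C z_j$ for $j\geq2$. Then $N'=\C c$ for some $c$ with $c_1=b$, and we use the tuples
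\[
(z_1+se+tb,\ az_2+tc_2,\ \dots,\ az_k+tc_k).
\]
Let $h$ be a linear form with $h(z_1)=1$ that vanishes at $e,z_2,\dots,z_k$. Then $\Phi_{hq}$ is the value of $q$ at the first point. Write $\lambda=\omega(z_1+se+tb)$. The quantities $1/\lambda$, $s/\lambda$ and $t/\lambda$ are affine functions of that point. Put $U=s/\lambda$.

If $\omega(b)\neq0$, take $T=1/\lambda$ and $g=h\cdot(p_1(T)+U)$, so that $\Phi_g=p_1(T)+sT$. If $\omega(b)=0$, then $U$ is a non-constant M\"obius function of $s$, and we take $T=t/\lambda$ and $g=h\cdot(p_1(T)+UT)$. Again Lemma~\ref{lem:univariate}(a) gives (M1) and non-degeneracy, and the $K_j$ are independent.

Finally, suppose that $z_j\in L_1'$ with $j\neq1$. Then $F_j\subset F_1$, so $L_j\subset Z$ by the assumption of this case. Hence $F_j\neq F_1$ and $z_1\notin L_j$. Therefore $L_j\cap L_1'$ is a proper subspace of $\spn\{z_1,b\}$, and it equals $\C z_j$. This proves (M2).
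\end{proof}

\subsection{From rigid decompositions to subdivisions}

\begin{lemma}\label{lem:subdivision}
Let $\mu_x$ be a rigid decomposition of $x$, for each $x\in P$, and suppose that $x\mapsto\mu_x$ is weakly continuous. Then there is a join subdivision $\cS$ such that $\mu_x$ is the $\cF$-decomposition of $x$ whenever $\cF\in\cS$ and $x\in J(\cF)$.
\end{lemma}
\begin{proof}
For every independent family $\cF$, the $\cF$-decomposition is weakly continuous on $J(\cF)$. For a full family $\cF$, let $U_\cF\subset\inte J(\cF)$ be the set of points $x$ at which $\mu_x$ has carriers $\cF$. By continuity, $U_\cF$ is closed in $\inte J(\cF)$.

It is also open. Suppose that $x^m\to x\in U_\cF$, and that all $\mu_{x^m}$ have the same carriers $\mathcal G$. Then $\mu_x$ is the $\mathcal G$-decomposition of $x$, so the members of $\cF$ are faces of distinct members of $\mathcal G$. Since $\cF$ is full and $\mathcal G$ is independent, counting dimensions gives $\mathcal G=\cF$.

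Hence $U_\cF$ is either empty or all of $\inte J(\cF)$. Let $\cS$ consist of the families of the second kind. The points whose carriers are not full lie in finitely many hyperplanes, so the joins of $\cS$ cover $P$. Continuity gives the claim on their boundaries.
\end{proof}

\begin{lemma}\label{lem:unique}
Let $f\in C^\infty(P)$. For almost every $g\in\cP_5$, the function $f+g$ has a unique optimal measure at every point of $P$.
\end{lemma}
\begin{proof}
A \emph{circuit} is a minimal affinely dependent set $\{x_1,\dots,x_k\}$; note that $3\leq k\leq n+2$. Fix its carriers. The relation $\sum_ia_i\hat x_i=0$ defines a line in $N$, and this line determines the points. So the circuits with these carriers form a semialgebraic set of dimension less than $\dim N$.

For each $i$, some product $p_i$ of two affine functions vanishes at all points of the circuit except $x_i$. Using $p_i^2$ times an affine function, we can prescribe the forms $\tau_{x_i}g$ arbitrarily. Criticality for $f+g$ therefore imposes $\dim N$ independent affine conditions on $g$. The pairs consisting of $g$ and a critical circuit thus form finitely many manifolds of dimension less than $\dim\cP_5$. Their projections to $\cP_5$ have measure zero.

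For all other $g$, Lemma~\ref{lem:critical} shows that every optimal measure has affinely independent support. Applying this to the average of two optimal measures gives uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For fixed $x$, formula \eqref{eq:rig} is a minimum of finitely many linear combinations of values of $f$. It is a closed form in both senses. The converse in (a) follows from Lemmas~\ref{lem:queries} and~\ref{lem:radicals} and continuity in $f$.

In (b), sufficiency follows from (a) and the inequalities $\vex{f}\leq\rig{f}\leq f_\cS$. Conversely, suppose that $\vex{f}=\rig{f}$ for all $f\in\cU$. By Lemma~\ref{lem:unique}, the members of a dense subset of $\cU$ have a unique optimal measure $\mu_x$ at each $x$. This measure is a rigid decomposition. It depends continuously on $x$, since weak limits of optimal measures are optimal. Lemma~\ref{lem:subdivision} gives $\vex{f}=f_\cS$ for some $\cS$. There are finitely many join subdivisions and each identity is preserved under uniform limits, so the conclusion extends to all of $\cU$.
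\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Sufficiency holds because $f_\cS$ is linear in $f$. Assume additivity, and fix $x$. A measure that is optimal for a finite sum of members of $\mathcal C$ is optimal for each summand. By weak compactness, some measure $\mu_x$ is optimal for all of $\mathcal C$.

On the support of any such measure, every member of $\mathcal C$ agrees with an affine function. The same is then true for every quadratic and, by induction on the degree, for every polynomial. So the support is affinely independent. Averaging two such measures shows that $\mu_x$ is unique, and hence continuous in $x$. By Lemma~\ref{lem:critical}, its points are critical for every quadratic, so $\mu_x$ is rigid by Lemma~\ref{lem:slide}. We conclude with Lemma~\ref{lem:subdivision}.
\end{proof}

\subsection{On the validity of a join formula}

It remains to describe the functions for which a given join subdivision $\cS$ yields the envelope. A \emph{wall} is a common facet of two of its joins. A facet of $J(\cF)$ is obtained by deleting a member that is a vertex, or by replacing a member with one of its facets. Thus, at a relative interior point $x$ of a wall, all members other than vertices have positive weight, and $x$ determines one point $x_i$ in each $F_i\in\cF$. Let $\ell_{\cF,x}$ be the unique affine function that agrees, on each $F_i$, with the tangent plane of $f$ at $x_i$.

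\begin{theorem}\label{thm:walls}
Let $f\in C^1(P)$ and let $\cS$ be a join subdivision. Then $f_\cS$ is convex if and only if
\begin{enumerate}
\item[(i)] $f$ is convex on every member of every family in $\cS$, and
\item[(ii)] $\ell_{\cF,x}\geq\ell_{\cF',x}$ on $J(\cF)$, for every wall $J(\cF)\cap J(\cF')$ and every $x$ in its relative interior.
\end{enumerate}
Moreover, $\vex{f}=f_\cS$ if and only if \textup{(i)} and \textup{(ii)} hold and $f_\cS\leq f$.
\end{theorem}
\begin{proof}
The function $f_\cF$ is a sum of perspectives composed with linear maps, and it equals $f$ on each $F_i$. So it is convex exactly when $f$ is convex on each $F_i$. At a relative interior point $x$ of a wall, the tangent plane of $f_\cF$ is $\ell_{\cF,x}$. The difference $\ell_{\cF,x}-\ell_{\cF',x}$ vanishes on the wall, so (ii) says that the slope of $f_\cS$ does not decrease along a segment crossing the wall at $x$.

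Both conditions are therefore necessary for convexity. Together they give convexity on every segment in general position, and then on every segment by continuity. The last claim follows because $f_\cS\geq\vex{f}$ always holds, and $\vex{f}$ is the largest convex underestimator of $f$.
\end{proof}

\section{Examples of join formulas and of their limits}\label{sec:examples}

The join subdivision with the single family $\{P\}$ gives the envelope of a convex function. Those that use only vertices give the vertex polyhedral envelopes. We now consider some cases in between.

\begin{example}
Suppose that $0$ is a vertex of $P$. The families $\{\{0\},F\}$, where $F$ runs over the facets not containing $0$, form a join subdivision, and $f_\cS$ is the ray formula of \cite{bmm}. For $x$ in a ridge between two such facets, condition (ii) reduces to
\[
f(0)\leq f(x)-\nabla f(x)^\intercal x.
\]
This follows from $f_\cS\leq f$ by differentiating along the ray at $x$. Hence the ray formula is the envelope of $f\in C^1(P)$ exactly when it underestimates $f$ and $f$ is convex on these facets.
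\end{example}

\begin{remark}
When the origin is not a vertex, decompositions along rays are in general not rigid, and Theorem~\ref{thm:main} leads one to expect further conditions. For $0\notin P$, such a condition appears in \cite{bmm} as positive homogeneity. For an interior origin, the statement of Theorem~1 in the arXiv version of \cite{bmm} needs a further hypothesis: for $f=-x^2$ on $[-1,1]$, the ray formula gives $-|x|$, while the envelope is $-1$.
\end{remark}

\begin{example}\label{ex:staircase}
Let $f(u,y)$ be continuously differentiable on $[0,1]^p\times[0,1]^q$, and assume that:
\begin{enumerate}
\item[(a)] $f$ is concave in each $y_j$;
\item[(b)] $f(\cdot,y)$ is convex for every binary $y$;
\item[(c)] $f(u,\cdot)$ is submodular on $\{0,1\}^q$ for every binary $u$;
\item[(d)] $\partial_{u_i}f(u,y)\geq\partial_{u_i}f(u',y+e_j)$ for all $i,j,u,u'$ and all binary $y$ with $y_j=0$.
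\end{enumerate}
Given $(u,y)$, choose a permutation $\pi$ with $y_{\pi(1)}\geq\dots\geq y_{\pi(q)}$. Put $\theta_0=1$, $\theta_l=y_{\pi(l)}$ and $\theta_{q+1}=0$, and define
\[
y^l=e_{\pi(1)}+\dots+e_{\pi(l)},\qquad u_i^l=\min\Big\{1,\max\Big\{0,\frac{u_i-\theta_{l+1}}{\theta_l-\theta_{l+1}}\Big\}\Big\}.
\]
We claim that, omitting the terms of weight zero,
\begin{equation}\label{eq:staircase}
\vex{f}(u,y)=\sum_{l=0}^q(\theta_l-\theta_{l+1})\,f(u^l,y^l).
\end{equation}

The right-hand side is $f_\cS$ for a join subdivision. A join is specified by $\pi$ and by the interval $[\theta_{l+1},\theta_l]$ that contains each $u_i$. Its $l$-th face has $y=y^l$, and its free coordinates are the $u_i$ in the $l$-th interval. Condition (i) follows from (b). On a wall $u_i=y_j$, the coordinate $u_i$ passes from one face to the next, and (ii) follows from (d).

On a wall $y_j=y_k$, a vertex $(\bar u,\bar y+e_j)$ of $\cF$ is exchanged for $(\bar u,\bar y+e_k)$. The points $(\bar u,\bar y)$ and $(\bar u,\bar y+e_j+e_k)$ lie in the two neighboring faces, where $\ell_{\cF,x}\leq f$ by (b). Using (c),
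\[
\ell_{\cF,x}(\bar u,\bar y+e_k)\leq f(\bar u,\bar y)+f(\bar u,\bar y+e_j+e_k)-f(\bar u,\bar y+e_j)\leq f(\bar u,\bar y+e_k),
\]
which gives (ii). So $f_\cS$ is convex. It equals $f$ when $y$ is binary, and (a) then yields $f_\cS\leq f$. This proves \eqref{eq:staircase}.

For $p=0$ we recover the Lov\'asz extension. The formula applies to
\[
f(u,y)=u^\intercal Au-u^\intercal By-y^\intercal Cy
\]
whenever $A\succeq0$, $C_{jk}\geq0$ and $B_{ij}\geq2\sum_k|A_{ik}|$. When these conditions are strict, it also applies to every small $C^2$ perturbation of $f$. For $p,q\geq1$ we thus have an open family of non-convex functions with non-polyhedral closed-form envelopes. The first function of Example~\ref{ex:intro} has $A=1$, $B=3$ and $C=0$.
\end{example}

\begin{example}
The second function of Example~\ref{ex:intro} is linear in $y$ and convex on the edges $y=0$ and $y=1$. Therefore
\[
\vex{f}(u,1/2)=\min\{a^2/4+b^6/12\,:\,a+b=2u,\ a,b\in[-1,1]\}.
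\]
At the minimum, $a=b^5$ and $b^5+b=2u$. The derivative of the envelope in $u$ is $2u-b$. Up to scaling, the equation for $b$ is the first one in the proof of Lemma~\ref{lem:univariate}, so the envelope is not expressible by radicals.
\end{example}

\begin{example}
Theorem~\ref{thm:main} fails for $d=6$. Let $P=[0,1]$, and let $f\in\cP_6$ be close to $x(x-1/2)^2$. The envelope is affine on an interval $[0,\xi]$ and equals $f$ on $[\xi,1]$, where $\xi$ is near $1/2$. The point $\xi$ is a critical point of $(f(t)-f(0))/t$, so it solves an equation of degree at most four. Hence this family has a closed form at every point. However, $\vex{f}(1/4)$ is close to $0$, while $\rig{f}(1/4)$ is close to $1/64$.
\end{example}

Ray-concavity refers to an origin, and condition (d) of Example~\ref{ex:staircase} refers to the size of the box. Some such reference is unavoidable.

\begin{corollary}
Let $n\geq2$, and let $\mathcal K$ be an open set of symmetric $n\times n$ matrices. The family $\{f\in C^\infty(P):\nabla^2f\in\mathcal K\text{ on }P\}$ has a closed form at every point of every box $P$ if and only if each matrix in $\mathcal K$ is positive definite or has a negative diagonal.
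\end{corollary}
\begin{proof}
The two conditions define disjoint open sets. If they cover $\mathcal K$, each function in the family is convex or concave in each variable, and $\vex{f}=\rig{f}$.

Otherwise, a small perturbation gives $H\in\mathcal K$ with a positive diagonal entry, a negative eigenvalue and no zero principal minor. Choose a maximal set $I$ of indices on which $H$ is positive definite, and an index $j\notin I$. Write $u=x_I$ and $y=x_j$. When the other coordinates are zero, $f=x^\intercal Hx$ has the form
\[
(u-y\kappa)^\intercal H_I(u-y\kappa)-\gamma y^2,\qquad\gamma>0.
\]
Take a box with $[-R,R]^I\times[-1,1]\times\{0\}$ as a face, where $R>\|\kappa\|_\infty$. The unique optimal decomposition of $0$ uses the points $\pm(\kappa,1)$. Their carriers are parallel faces, and the defect is $|I|\geq1$. Theorem~\ref{thm:main}(a) excludes a closed form.
\end{proof}

For $f=\|u\|^2-y^2$ with $u\in\R^{n-1}$, the same argument gives defect $n-1$ at the center of any box. The construction of \cite{ts}, for functions convex in $u$ and concave in $y$, requires a minimization over $n-1$ variables. By Theorem~\ref{thm:parameters}, no $r$-parameter formula with $r<n-1$ is valid for that whole class.

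\begin{thebibliography}{99}

\bibitem{bajaj}
C.~Bajaj, \emph{The algebraic degree of geometric optimization problems}, Discrete \& Computational Geometry \textbf{3} (1988), 177--191.

\bibitem{bmm}
J.~Barrera, E.~Moreno, and G.~Mu\~noz, \emph{Convex envelopes for ray-concave functions}, arXiv:2105.03532, 2021.

\bibitem{carrasco}
P.~Carrasco and G.~Mu\~noz, \emph{Tightening convex relaxations of trained neural networks: a unified approach for convex and S-shaped activations}, preprint, 2024.

\bibitem{goss}
A.~G\"o{\ss}, J.~Krause, M.~Kuchlbauer, and T.~Kuen, \emph{On convex envelopes of bilinear terms over polygonal domains}, arXiv:2610.39826, 2026.

\bibitem{harris}
J.~Harris, \emph{Galois groups of enumerative problems}, Duke Mathematical Journal \textbf{46} (1979), no.~4, 685--724.

\bibitem{jach}
M.~Jach, D.~Michaels, and R.~Weismantel, \emph{The convex envelope of $(n-1)$-convex functions}, SIAM Journal on Optimization \textbf{19} (2008), no.~3, 1451--1466.

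\bibitem{ks}
A.~Khajavirad and N.~V. Sahinidis, \emph{Convex envelopes generated from finitely many compact convex sets}, Mathematical Programming \textbf{137} (2013), 371--408.

\bibitem{khovanskii}
A.~Khovanskii, \emph{Topological Galois theory: solvability and unsolvability of equations in finite terms}, Springer, 2014.

\bibitem{liberti}
L.~Liberti and C.~C. Pantelides, \emph{Convex envelopes of monomials of odd degree}, Journal of Global Optimization \textbf{25} (2003), no.~2, 157--168.

\bibitem{locatelli}
M.~Locatelli, \emph{Polyhedral subdivisions and functional forms for the convex envelopes of bilinear, fractional and other bivariate functions over general polytopes}, Journal of Global Optimization \textbf{66} (2016), no.~4, 629--668.

\bibitem{ls}
M.~Locatelli and F.~Schoen, \emph{On convex envelopes for bivariate functions over polytopes}, Mathematical Programming \textbf{144} (2014), 65--91.

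\bibitem{lovasz}
L.~Lov\'asz, \emph{Submodular functions and convexity}, Mathematical Programming: The State of the Art, Springer, 1983, pp.~235--257.

\bibitem{mccormick}
G.~P. McCormick, \emph{Computability of global solutions to factorable nonconvex programs: Part I -- Convex underestimating problems}, Mathematical Programming \textbf{10} (1976), 147--175.

\bibitem{meyer}
C.~A. Meyer and C.~A. Floudas, \emph{Convex envelopes for edge-concave functions}, Mathematical Programming \textbf{103} (2005), no.~2, 207--224.

\bibitem{rikun}
A.~D. Rikun, \emph{A convex envelope formula for multilinear functions}, Journal of Global Optimization \textbf{10} (1997), no.~4, 425--437.

\bibitem{rockafellar}
R.~T. Rockafellar, \emph{Convex analysis}, Princeton University Press, 1970.

\bibitem{tardella}
F.~Tardella, \emph{Existence and sum decomposition of vertex polyhedral convex envelopes}, Optimization Letters \textbf{2} (2008), no.~3, 363--375.

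\bibitem{tawarmalani}
M.~Tawarmalani, \emph{Inclusion certificates and simultaneous convexification of functions}, preprint, Optimization Online, 2010.

\bibitem{trc}
M.~Tawarmalani, J.-P.~P. Richard, and K.~Chung, \emph{Strong valid inequalities for orthogonal disjunctions and bilinear covering sets}, Mathematical Programming \textbf{124} (2010), 481--512.

\bibitem{trx}
M.~Tawarmalani, J.-P.~P. Richard, and C.~Xiong, \emph{Explicit convex and concave envelopes through polyhedral subdivisions}, Mathematical Programming \textbf{138} (2013), 531--577.

\bibitem{ts}
M.~Tawarmalani and N.~V. Sahinidis, \emph{Semidefinite relaxations of fractional programs via novel convexification techniques}, Journal of Global Optimization \textbf{20} (2001), no.~2, 133--154.

\bibitem{traub}
J.~F. Traub, G.~W. Wasilkowski, and H.~Wo\'zniakowski, \emph{Information-based complexity}, Academic Press, 1988.

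\bibitem{wht}
Z.~Wu, T.~He, and M.~Tawarmalani, \emph{Disjunctive submodular functions: envelopes and applications to inventory and 0-1 quadratic optimization}, arXiv:2609.30712, 2026.

\end{thebibliography}
\end{document}
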